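# Differentially Private Linear Programming: A Short Proof of Privacy and Constraint Satisfaction

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear programs are often built from sensitive data, and their constraints often cannot be violated. Benvenuti, Bialy, Dennis, and Hale gave an algorithm that perturbs every component of a linear program. Their main result is that this algorithm is differentially private and that its solutions obey the original constraints. We give a shorter proof. First, we restore one tail of the truncated Laplace density, which reduces privacy to a one-line comparison of integrals. The argument covers their parameters and also allows less noise. Then, we obtain constraint satisfaction from an inclusion of feasible regions. One further clause of their result, that the perturbed program always has a solution, is false as stated. We give counterexamples and a repair that needs no new assumptions. Finally, we bound the sub-optimality of the repaired algorithm.

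## 1 Introduction

Budgets, prices, and demands enter decision problems as the coefficients of linear programs, and publishing a solution can expose them. Adding noise protects these coefficients, but the solution of a noisy program may violate the true constraints. Muñoz Medina et al. (2021) resolved this conflict when only the right-hand side of $Ax\le b$ is sensitive. Benvenuti et al. (2025), abbreviated BBDH below, treated $A$, $b$, and the cost vector $c$ together.

In this paper we reprove the main result of BBDH, namely their Theorem 3.9 (privacy) and Theorem 3.10 (constraint satisfaction). The work in that result lies in analyzing truncated Laplace noise in many dimensions. BBDH compare product densities on the overlap of two boxes, bound the remaining mass by integrating over boundary strips, take a union bound over the entries, and recombine the pieces. They then cite two more mechanisms for $b$ and $c$.

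Our proof needs none of these steps. Let $\kappa$ be the mass of one tail that truncation removes from a single noise coordinate, relative to the mass that is kept. We show that

$$u\longmapsto \log\big(\mathbb P(u+Z\in T)+\kappa\big)$$

is Lipschitz in the $\ell_1$ norm. In one dimension, adding $\kappa$ puts a tail back, so the usual density comparison for untruncated Laplace noise applies. An $\ell_1$ Lipschitz bound can be checked one coordinate at a time, so higher dimensions need no further estimate.

Theorem 3.10 of BBDH also asserts that the perturbed program always has a solution. We do not prove that clause as stated, because it is false. We prove everything else in the two theorems at full strength. Our contributions are:

- We prove one inequality that replaces the three mechanism lemmas of BBDH (Lemma 3.1).
- We deduce their privacy theorem, together with a version whose truncation radii have no dimension factor (Theorem 3.3).
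- We prove constraint satisfaction and repair the existence clause (Theorem 3.4), and we show that a repair is necessary (Section 5).
- We give an elementary sub-optimality bound for the repaired algorithm (Theorem 4.1).

### 1.1 Related Work

Private linear programming was studied by Hsu et al. (2014) and, more recently, by Ene et al. (2026). Both allow constraints to be violated. The idea of tightening constraints with shifted, bounded noise and then clipping at public bounds is due to Muñoz Medina et al. (2021). It was extended to $A$ by Benvenuti et al. (2024) and BBDH. Our constraint satisfaction argument is the monotonicity observation from these works.

Geng et al. (2020) found the sharp truncation radius for scalar Laplace noise by identifying the worst-case event, a boundary strip. Awan and Dong (2022, Theorem 4.3) showed that independent, symmetric, log-concave noise keeps its scalar privacy guarantee under $\ell_1$ sensitivity. Their proof compares tensor products and functional compositions of tradeoff functions. Together, these two results already imply a dimension-free radius, and they are the closest work to Lemma 3.1. Our coordinate-wise step is an elementary counterpart of Awan and Dong's comparison. The shift by $\delta/(e^\epsilon-1)$ that makes differential privacy multiplicative is familiar from group privacy.

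What we believe is new is the proof that realizes this shift as a restored tail. We use none of the results above. Table 1 compares the arguments.

| | BBDH | Geng et al. with Awan and Dong | This work |
|---|:-:|:-:|:-:|
| No analysis of boundary strips | | | ✓ |
| No union bound over entries | | ✓ | ✓ |
| No tradeoff functions | ✓ | | ✓ |
| Radius free of the dimension | | ✓ | ✓ |

*Table 1: Privacy proofs for multivariate truncated Laplace noise.*

### 1.2 Notation

Inequalities between vectors or matrices are entrywise. For both, $\|\cdot\|_1$ is the sum of the absolute values of the entries. The all-ones vector is $\mathbf 1$. For $\sigma>0$ and $s\in(0,\infty]$, set

$$g(z)=\frac{e^{-|z|/\sigma}}{2\sigma(1-e^{-s/\sigma})}\quad\text{for all } z\in\mathbb R,\qquad \kappa=\int_{-\infty}^{-s}g(z)\,dz=\frac1{2(e^{s/\sigma}-1)}. \tag{1}$$

The truncated Laplace distribution $\mathcal L(\sigma,s)$ has density $g$ on $[-s,s]$ and zero elsewhere. The case $s=\infty$ is the ordinary Laplace distribution, for which $\kappa=0$.

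## 2 Preliminaries and Problem Formulation

### 2.1 Linear Programming

A database $D$ in a public set $\mathcal D$ determines the program

$$\text{maximize }\ c(D)^Tx\quad\text{subject to }\ A(D)x\le b(D),\quad x\ge0, \tag{P}$$

where $A(D)\in\mathbb R^{m\times n}$. The maps $A$, $b$, and $c$ are public. We write $\mathcal F(D)$ for the feasible region of (P), including the constraint $x\ge0$. We keep the assumptions of BBDH.

**Assumption 2.1.** For each $D$, some $\omega\ge0$ satisfies $A(D)\omega<b(D)$.

**Assumption 2.2.** The data have public bounds, so that $\hat A_{ij}=\sup_{D}A(D)_{ij}$ and $\check b_i=\inf_D b(D)_i$ are finite and public.

We need Assumption 2.1 only in Section 4.

### 2.2 Differential Privacy

Two databases are *adjacent* if at most one of their entries differs. The *sensitivity* $\Delta_f$ of a vector- or matrix-valued map $f$ is the supremum of $\|f(D)-f(D')\|_1$ over adjacent pairs.

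**Definition 2.3.** A randomized map $\mathscr M$ is *$(\epsilon,\delta)$-differentially private* if

$$\mathbb P(\mathscr M(D)\in T)\le e^\epsilon\,\mathbb P(\mathscr M(D')\in T)+\delta$$

for all adjacent $D,D'$ and all Borel sets $T$.

We rely on two textbook facts, both of which BBDH also use.

**Lemma 2.4** (Dwork and Roth 2014, Theorem 3.16 and Proposition 2.1).

1. *Composition.* If $\mathscr M_1,\dots,\mathscr M_k$ use independent randomness and $\mathscr M_i$ is $(\epsilon_i,\delta_i)$-differentially private, then $(\mathscr M_1,\dots,\mathscr M_k)$ is $(\sum_i\epsilon_i,\sum_i\delta_i)$-differentially private.
2. *Post-processing.* A fixed measurable function of an $(\epsilon,\delta)$-differentially private output is $(\epsilon,\delta)$-differentially private.

### 2.3 Problem Statements

**Problem 1.** Prove, with one argument for $A$, $b$, and $c$, that the algorithm of BBDH is differentially private.

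**Problem 2.** Prove that its solutions are feasible for (P), and ensure that it always has an output.

**Problem 3.** Bound the expected loss in objective value.

## 3 Private Constraints

This section solves Problems 1 and 2. We state the key inequality, recall the algorithm, and then give its guarantees.

### 3.1 Privacy for $A(D)$, $b(D)$, and $c(D)$

**Lemma 3.1** (Restored Tail). *Let $Z\in\mathbb R^d$ have independent $\mathcal L(\sigma,s)$ coordinates, and let $\kappa$ be as in (1). For all $u,v\in\mathbb R^d$ and all Borel sets $T\subseteq\mathbb R^d$,*

$$\mathbb P(u+Z\in T)+\kappa\ \le\ e^{\|u-v\|_1/\sigma}\,\big(\mathbb P(v+Z\in T)+\kappa\big). \tag{2}$$

*Proof.* See Technical Appendix A.1.

Fix $\epsilon>0$, $\delta\in(0,\frac12]$, and positive weights with $\alpha_A+\alpha_b+\alpha_c=1$. Set $\sigma_q=\Delta_q/(\alpha_q\epsilon)$ for $q\in\{A,b,c\}$. Given numbers $N_A,N_b\ge1$, define the radii

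$$s_q=\sigma_q\log\Big(1+\frac{N_q(e^{\alpha_q\epsilon}-1)}{\delta}\Big)\quad\text{for }q\in\{A,b\},\qquad s_c=\infty. \tag{3}$$

BBDH take $N_A=2mn$ and $N_b=2m$.

Entries of $A$ and $c$ that vanish for every database are left at zero. Every other entry of component $q$ receives independent noise from $\mathcal L(\sigma_q,s_q)$, as follows:

$$\begin{aligned}
\tilde A_{ij}&=\min\{A(D)_{ij}+s_A+Z^A_{ij},\ \hat A_{ij}\},\\
\tilde b_i&=\max\{b(D)_i-s_b+Z^b_i,\ \check b_i\},\\
\tilde c_j&=c(D)_j+Z^c_j.
\end{aligned} \tag{4}$$

A component with zero sensitivity is left unchanged. It is $(0,0)$-differentially private and needs no share of the budget.

### 3.2 Guaranteeing Feasibility

The private program is

$$\text{maximize }\ \tilde c^Tx\quad\text{subject to }\ \tilde Ax\le\tilde b,\quad x\ge0, \tag{DP-P}$$

and we write $\tilde{\mathcal F}$ for its feasible region. The last assumption of BBDH is that some point is feasible for every database.

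**Assumption 3.2.** The set $S=\bigcap_{D\in\mathcal D}\mathcal F(D)$ is non-empty.

Since $S$ is public, we may fix a public point $x_0\in S$. We also use the possibly smaller set

$$S_0=\{x\ge0:\hat Ax\le\check b\}.$$

> **Algorithm 1.**
> 1. Compute the scales $\sigma_q$ and the radii (3).
> 2. Form $\tilde A$, $\tilde b$, and $\tilde c$ by (4).
> 3. If (DP-P) has an optimal solution, return one, chosen by a fixed measurable rule from $(\tilde A,\tilde b,\tilde c)$.
> 4. Otherwise, return $x_0$.

Steps 1–3 are the algorithm of BBDH. Step 4 is our repair, and it acts only when their algorithm has no output.

### 3.3 Characterizing Privacy

**Theorem 3.3** (Solution to Problem 1). *Let Assumptions 2.2 and 3.2 hold, and let $N_A,N_b\ge1$. Then $(\tilde A,\tilde b,\tilde c)$ is $(\epsilon,\delta')$-differentially private, where*

$$\delta'=\frac{\delta}{2N_A}+\frac{\delta}{2N_b}\le\delta.$$

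*The same holds for Algorithm 1, with or without Step 4.*

*Proof.* See Technical Appendix A.2.

Taking $N_A=2mn$ and $N_b=2m$ gives Theorem 3.9 of BBDH. Taking $N_A=N_b=1$ removes the dimension factors from the radii.

**Theorem 3.4** (Solution to Problem 2). *Let Assumptions 2.2 and 3.2 hold. For every database $D$ and every draw of the noise,*

$$S_0\subseteq\tilde{\mathcal F}\subseteq\mathcal F(D). \tag{5}$$

*Consequently:*

1. *Every solution of (DP-P) satisfies the constraints of (P).*
2. *Algorithm 1 always returns a point that satisfies the constraints of (P).*
3. *If $S_0\neq\emptyset$, then (DP-P) is feasible. If in addition $\mathcal F(D)$ is bounded, then (DP-P) has an optimal solution and Step 4 is never used.*

*Proof.* See Technical Appendix A.3.

Part 1 is the constraint satisfaction claim in Theorem 3.10 of BBDH. Parts 2 and 3 are two corrected forms of its existence claim: part 2 keeps their assumptions, and part 3 keeps their algorithm. Part 3 covers their advertising application, where $0\in S_0$ and the feasible region is bounded.

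**Remark 3.5.** When $\Delta_A,\Delta_b>0$, the condition $S_0\ne\emptyset$ is also necessary for (DP-P) to be almost surely feasible at all privacy levels. Indeed, the radii (3) tend to infinity as $\delta\to0$. For small $\delta$ we therefore have $(\tilde A,\tilde b)=(\hat A,\check b)$ with positive probability, and then $\tilde{\mathcal F}=S_0$.

## 4 Accuracy

This section solves Problem 3 and is not needed for the main result. BBDH give a separate accuracy bound in terms of a Hoffman constant (their Theorem 4.1). That bound is not always defined. It refers to a solution of (DP-P), which may not exist. Its constant $\Lambda$ also divides by the smallest slack at an optimum, which is zero whenever a row of $A(D)x\le b(D)$ is active. We make no claim about their inequality and prove a different one, using the standard device of moving an optimum toward a Slater point.

**Theorem 4.1** (Solution to Problem 3). *Let Assumptions 2.1, 2.2, and 3.2 hold, and suppose $\mathcal F(D)\subseteq[0,\chi]^n$. Let $x^*$ solve (P), let $\tilde x^*$ be the output of Algorithm 1, and let $\omega$ be as in Assumption 2.1. Define*

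$$\gamma=\min_i\big(b(D)-A(D)\omega\big)_i,\qquad R=\max_{x\in\mathcal F(D)}c(D)^T(x^*-x),\qquad \eta=2s_b+2n\chi s_A.$$

*Then*

$$\mathbb E\big[c(D)^Tx^*-c(D)^T\tilde x^*\big]\le\frac{R\eta}{\gamma}+\frac{n\chi\sigma_c}{2}.$$

*Moreover, if $\eta\le\gamma$, then Step 4 is never used.*

*Proof.* See Technical Appendix A.4.

## 5 Counterexamples

We now show that (DP-P) need not have a solution under the assumptions of BBDH. Both examples have one variable and use the two adjacent single-entry databases $\mathcal D=\{1,2\}$. Both satisfy Assumptions 2.1, 2.2, and 3.2, and both work for every choice of the parameters in Section 3.1.

**Example 5.1** (Infeasibility). Maximize $Dx$ subject to $Dx\le3D$, $-x\le-2$, and $x\ge0$. The feasible region is $[2,3]$ for both databases. Here $\hat A=(2,-1)^T$, $\check b=(3,-2)^T$, and $\Delta_A=1$. Since $N_A/\delta\ge1$, (3) gives $s_A\ge1$.

Take $D=1$. Then $\tilde b=(3,-2)^T$ always, and $\tilde A=(2,-1)^T$ whenever $Z^A_{11}\ge0$. With probability at least $\frac12$, the private program therefore requires both $2x\le3$ and $x\ge2$, and it is infeasible.

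This example locates the gap in the proof of BBDH, which passes from $S\ne\emptyset$ to the feasibility of a system built from entrywise extremes. Those extremes can come from different databases, so $S_0$ can be empty when $S$ is not.

**Example 5.2** (Unboundedness). Maximize $-Dx$ subject to $-Dx\le D$ and $x\ge0$. The optimum is $x^*=0$, and $S_0=\tilde{\mathcal F}=\mathcal F(D)=[0,\infty)$. With positive probability $\tilde c=-D+Z^c>0$, and then (DP-P) is unbounded. Thus the boundedness condition in part 3 of Theorem 3.4 cannot simply be dropped.

## 6 Conclusion

Restoring one tail of the truncated Laplace density gives a multiplicative privacy inequality that passes unchanged to any dimension. This inequality proves the privacy theorem of BBDH for all three components of a linear program, and monotonicity gives constraint satisfaction. Their existence claim fails in general, but a public fallback point guarantees a feasible output under their assumptions.

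## Technical Appendix A: Omitted Proofs

### A.1 Proof of Lemma 3.1

First let $d=1$. The noise is symmetric, so after negating $u$, $v$, and $T$ if necessary, we may assume $u\le v$. The set

$$T_w=(-\infty,\,w-s)\ \cup\ \big(T\cap(-\infty,\,w+s]\big)$$

grows with $w$. It is the disjoint union of the tail $(-\infty,w-s)$ and $T\cap[w-s,w+s]$. (For $s=\infty$ it is just $T$.) The triangle inequality gives $g(y-u)\le e^{(v-u)/\sigma}g(y-v)$ for all $y\in\mathbb R$. Hence

$$\mathbb P(u+Z\in T)+\kappa=\int_{T_u}g(y-u)\,dy\ \le\ e^{(v-u)/\sigma}\int_{T_v}g(y-v)\,dy=e^{(v-u)/\sigma}\big(\mathbb P(v+Z\in T)+\kappa\big).$$

Now let $d$ be arbitrary. If $u$ and $v$ differ in only one coordinate, condition on the other coordinates of $Z$, apply the case $d=1$ to the resulting section of $T$, and average. This gives (2) for such pairs. In general, change $u$ into $v$ one coordinate at a time and chain these inequalities. The factors $e^{|u_k-v_k|/\sigma}$ multiply to $e^{\|u-v\|_1/\sigma}$. $\square$

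### A.2 Proof of Theorem 3.3

Fix $q\in\{A,b,c\}$ and adjacent databases $D,D'$. Let $u$ and $v$ list the entries of $q(D)$ and $q(D')$ that receive noise. The positions of these entries are public, and $\|u-v\|_1/\sigma_q\le\alpha_q\epsilon$. By Lemma 3.1,

$$\mathbb P(u+Z^q\in T)\le e^{\alpha_q\epsilon}\,\mathbb P(v+Z^q\in T)+\kappa_q(e^{\alpha_q\epsilon}-1),$$

where $\kappa_q$ is the constant in (1) for $(\sigma_q,s_q)$. By (3), the last term equals $\delta/(2N_q)$ for $q\in\{A,b\}$ and $0$ for $q=c$.

By composition, the three noisy lists are jointly $(\epsilon,\delta')$-differentially private. The shifts and clipping in (4) are post-processing, as are Steps 3 and 4. $\square$

### A.3 Proof of Theorem 3.4

Since $|Z^A_{ij}|\le s_A$ and $|Z^b_i|\le s_b$, (4) gives $A(D)\le\tilde A\le\hat A$ and $\check b\le\tilde b\le b(D)$. For $x\ge0$, it follows that

$$A(D)x-b(D)\ \le\ \tilde Ax-\tilde b\ \le\ \hat Ax-\check b.$$

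This proves (5) and part 1. Part 2 follows because $x_0\in S\subseteq\mathcal F(D)$. For part 3, the closed set $\tilde{\mathcal F}$ is non-empty when $S_0$ is, and bounded when $\mathcal F(D)$ is. When both hold, $\tilde c^Tx$ attains its maximum on it. $\square$

### A.4 Proof of Theorem 4.1

We suppress $D$. By Theorem 3.4, the loss never exceeds $R$, which settles the case $\eta>\gamma$.

Suppose $\eta\le\gamma$, and set $w=x^*+\frac\eta\gamma(\omega-x^*)\in\mathcal F$. Then $c^T(x^*-w)\le R\eta/\gamma$ and $Aw\le b-\eta\mathbf 1$. The entries of $\tilde A-A$ are at most $2s_A$, and those of $b-\tilde b$ are at most $2s_b$. Therefore

$$\tilde Aw\le Aw+2n\chi s_A\mathbf 1\le b-2s_b\mathbf 1\le\tilde b.$$

Thus $w$ lies in the compact set $\tilde{\mathcal F}$, Step 4 is not used, and $\tilde c^Tw\le\tilde c^T\tilde x^*$. With $z=\tilde c-c$, this gives

$$c^T(w-\tilde x^*)\le z^T(\tilde x^*-w)\le\chi\sum_{j=1}^n\max\{z_j,0\}-z^Tw.$$

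The point $w$ is not random, $\mathbb E[z]=0$, and $\mathbb E[\max\{z_j,0\}]\le\sigma_c/2$. Taking expectations and adding the bound on $c^T(x^*-w)$ completes the proof. $\square$
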